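# Curvature in Place of Replicates: Efficient Mediation Analysis with Slowly Recovered Factors and Arbitrarily Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When confounders and mediators are latent, mediation effects must be estimated from noisy representations of them. Bo, Mukherjee and Ghassami (2026) obtain oracle-efficient inference if the representation error is $o(n^{-1/4})$. Correcting a larger error usually requires instruments, replicates, or groups of proxies with independent noise. We show that nonlinearity of the loadings can replace all of these. If the loadings are smooth and curved and the nuisance functions are $\beta$-smooth, an error of order $n^{-\tau}$ is enough for every $\tau>1/(4\beta)$. The noise law is unknown, and its coordinates may depend on each other arbitrarily. Our estimator learns the noise moments from reconstruction residuals and uses them to correct the influence function. The exponent $1/(4\beta)$ is optimal. If linear loadings are allowed, the rate $o(n^{-1/4})$ is necessary however smooth the model is.

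## 1 Introduction

Molecular studies of mediation seldom measure the mediating process or its confounders directly. They record many proxies and compress them into a few estimated factors. The errors in these proxies are often shared. A batch effect, for instance, can move every measurement on a subject at once, and neither averaging nor splitting the proxies removes it.

Bo, Mukherjee and Ghassami (2026), henceforth BMG, study mediation in a nonlinear factor model. Their main result, Theorem 4.3, gives a $\sqrt n$-normal estimator with the efficient variance of the model in which the factors are observed. Its rate condition forces the factor error to satisfy $\delta_{n,f}=o(n^{-1/4})$. The same restriction appears in the later linear theory of Yadav et al. (2026), whose bias bound is of order $1/p+1/q$ for $p$ covariate proxies and $q$ mediator proxies. Existing higher-order corrections typically rely on instruments or independent copies (Evdokimov and Zeleneev, 2023; Bonhomme et al., 2026). Appendix A discusses this literature.

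We use a different source of information. Suppose that we observe $(f,f^2)+\xi$, where $\xi$ is small and independent of $f$. To first order, the vertical residual from the parabola is $\xi_2-2f\xi_1$. Its variance is a quadratic in $f$, and the coefficients give the whole covariance matrix of $\xi$. Noise that is tangential, and therefore invisible, at one point is visible at another. We develop this observation for an unknown manifold, a rough latent density, and moments of any order.

The paper makes four contributions.

**(i)** We prove the conclusion of BMG's Theorem 4.3 with $\delta_{n,f}$ replaced by an effective error of order nearly $\delta_{n,f}^{\beta}$, down to the nonparametric rate for learning the loadings. No independence among the proxy errors is assumed.

**(ii)** We construct nuisance estimators that attain BMG's compositional rates with the same replacement.

**(iii)** We show that a fixed number of principal components meets our requirements on the encoder. Factor recovery therefore follows from conditions on the loadings.

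**(iv)** We prove that the new exponent is optimal. We also prove that the $n^{-1/4}$ barrier returns if we drop either curvature or independence between the error and the factors.

## 2 Model Description

We observe $n$ independent copies of $(X,A,M,Y)$, with treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. The latent vector $f=(f_X,f_M)$ has dimension $d=\bar p+\bar q$. As in BMG,
$$X=\phi_X(f_X)+u_X\in\mathbb R^p,\qquad M=\phi_M(f_M)+u_M\in\mathbb R^q. \tag{2.1}$$
The nuisance functions are
$$\pi_1=P(A=1\mid f_X),\quad \rho=P(A=1\mid f),\quad \mu_1=E(Y\mid A=1,f),\quad \mu_{10}=E(\mu_1\mid A=0,f_X).$$
Our target is $\theta_0=E\mu_{10}$. Under consistency, positivity and sequential exchangeability, it equals the cross-world mean $E\,Y^{(1,f_M^{(0)})}$ that separates natural direct from natural indirect effects (Imai et al., 2010).

Put $\omega_0=1/(1-\pi_1)$ and $\omega_1=\omega_0(1-\rho)/\rho$. If $f$ were observed, the efficient influence function would be (Tchetgen Tchetgen and Shpitser, 2012)
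$$\psi_0=\mu_{10}+(1-A)\omega_0(\mu_1-\mu_{10})+A\omega_1(Y-\mu_1)-\theta_0,\qquad \sigma_{\rm eff}^2=E\psi_0^2 .$$

An encoder maps $(X,M)$ to $Z=(Z_X,Z_M)\in\mathbb R^D$, where $D=\tilde p+\tilde q$ is fixed. BMG assume that $Z$ is within $O_p(\delta_{n,f})$ in $L_2$ of a left-invertible transformation $\nu(f)=(\nu_X(f_X),\nu_M(f_M))$. Given vanishing nuisance rates $\delta_{n,j}$, their theorem requires
$$\sqrt n\,(\delta_{n,\pi_1}+\delta_{n,\rho}+e_n)(\delta_{n,\mu_1}+e_n)\to0,\qquad \sqrt n\,(\delta_{n,\pi_1}+e_n)(\delta_{n,\mu_{10}}+e_n)\to0 \tag{2.2}$$
with $e_n=\delta_{n,f}$.

We write $S=\nu(f)$ and $\mathcal M=\nu([0,1]^d)$. The Euclidean norm is $|\cdot|$, the $L_2(P)$ norm is $\|\cdot\|$, and $B(x,t)$ is a Euclidean ball. The Hölder space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest of which are Hölder continuous with exponent $s-\lceil s\rceil+1$.

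## 3 Proposed Method: Correction by Reconstruction Residuals

Let $s$ be the smoothness of $\nu$ and $\beta\in(1,s]$ that of the nuisance functions. Suppose that $\delta_{n,f}\le n^{-\tau}$ for some $\tau>0$. Choose constants $r$ and $\iota$ with
$$0<r<\beta\tau,\qquad r\le \frac{s}{2s+d},\qquad 0<\iota<\min(\tau,r)-r/\beta, \tag{3.1}$$
and set
$$\epsilon=n^{-r},\quad h=\epsilon^{1/s},\quad b=\epsilon^{1/\beta},\quad \lambda=n^{-\iota},\quad \delta=\lambda b,\quad R=\lceil1/\iota\rceil+2 .$$
Here $\epsilon$ is the effective factor error, $h$ and $b$ are bandwidths, and $\delta$ bounds the noise. These choices give
$$n^{-1/2}\le\epsilon\le\delta\le b\le h,\qquad nh^d\ge\epsilon^{-2},\qquad \lambda^{R-1}\le 1/n. \tag{3.2}$$

**Correction operators.** Let $\mathcal A=\{\alpha\in\mathbb N_0^D:2\le|\alpha|<R\}$, where $|\alpha|=\sum_i\alpha_i$. For $t$ in the box $\mathcal B=\{(t_\alpha)_{\alpha\in\mathcal A}:|t_\alpha|\le(2D\delta)^{|\alpha|}\}$, define
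$$T_tF=F+\sum_{\alpha\in\mathcal A}t_\alpha\,\partial^\alpha F .$$
Derivatives act on $z$, with $(A,Y)$ held fixed. For a vector $t^*$ determined by the noise moments, $T_{t^*}F(Z)$ is almost unbiased for $F(S)$. This is the corrected-score idea of Stefanski (1989) and Nakamura (1990), in the form used by Evdokimov and Zeleneev (2023). The difficulty is to learn $t^*$.

**Local coordinates.** For $k\in\mathbb Z^D$ let $z_k=hk$. Fix two smooth functions $\chi,w:\mathbb R^D\to[0,1]$ as follows.

- The function $\chi$ is supported in $B(0,\sqrt D)$, and the functions $\chi_k(z)=\chi(z/h-k)$ sum to one.
- The function $w$ equals one on $B(0,\sqrt D+5)$ and vanishes outside $B(0,\sqrt D+6)$. Put $w_k(z)=w(z/h-k)$.

Call $k$ *active* if a pilot sample has a point within $(\sqrt D+3)h$ of $z_k$. From now on, sums and unions over $k$ run over active indices.

Compute the covariance matrix of the pilot points $Z_i/h$ with weights proportional to $w_k(Z_i)$. Let the columns of $U_k$ be its orthonormal eigenvectors with eigenvalue above $1/\log n$. Let $\varphi_k(z)$ list the monomials of degree less than $s$ in $U_k^\top(z-z_k)/h$.

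**Learning the manifold and the noise.** We alternate between two linear systems. In each, $\mathbb P_n$ averages over a fresh subsample.

*Step A.* Given $t$, fit the local reconstruction $\hat\Pi_k(z)=\hat\Theta_k^\top\varphi_k(z)$ by solving
$$\mathbb P_n\,T_t\big[w_k\,\varphi_k\,(z-\hat\Theta_k^\top\varphi_k)^\top\big](Z)=0. \tag{3.3}$$

*Step B.* Given these reconstructions, form the residual monomials $F_\alpha(z)=\sum_k\chi_k(z)\{z-\hat\Pi_k(z)\}^\alpha$. Solve
$$\mathbb P_n\,T_tF_\alpha(Z)=0\qquad(\alpha\in\mathcal A) \tag{3.4}$$
for $t$, and truncate each coordinate so that $t\in\mathcal B$.

Equation (3.4) says that a noise-free point has no residual. The final outputs are denoted by $\hat\Pi_k$, $\hat t$ and $\hat T=T_{\hat t}$.

**Nuisance estimation.** For a candidate function $g$, let $\mathcal Rg=\sum_k\chi_k\cdot(g\circ\hat\Pi_k)$. We minimize
$$\mathbb P_n\,\hat T\big[W(V-\mathcal Rg)^2\big](Z) \tag{3.5}$$
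over a finite class specified in Appendix D. The pair $(W,V)$ is $(1,A)$ for $\pi_1$ and $\rho$, $(A,Y)$ for $\mu_1$, and $(1-A,\hat\mu_1(z))$ for $\mu_{10}$. For $\pi_1$ and $\mu_{10}$, both $g$ and $\mathcal R$ are built from $z_X$ alone. The estimate is $\mathcal R\hat g$, smoothly clipped away from $0$ and $1$ in the case of the two propensities. With $\hat\omega_0,\hat\omega_1$ obtained by substitution, the score is
$$\Psi(z)=\hat\mu_{10}(z_X)+(1-A)\hat\omega_0(z_X)\{\hat\mu_1(z)-\hat\mu_{10}(z_X)\}+A\hat\omega_1(z)\{Y-\hat\mu_1(z)\}.$$

**Algorithm 1.**

1. Split the sample into a training half and an evaluation half. Divide the training half into $2R+7$ nearly equal parts, one for each fit below.
2. Train the encoder. Use one pilot part to compute local coordinates for both $Z$ and $Z_X$.
3. Starting from $t=0$, run Step A followed by Step B, $R$ times. Then run Step A once on $Z_X$ with the final $\hat t$. If a system is singular, return zero as its solution.
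4. Fit the four nuisance functions.
5. Compute $\hat T\Psi(Z_i)$ on the evaluation half.
6. Exchange the halves and repeat. Return the mean $\hat\theta$ and the variance $\hat\sigma^2$ of the $n$ corrected scores.

## 4 Theoretical Analysis

The constant $C_0$ below does not depend on $n$. Assumptions on $Z$ are conditional on the data used to train the encoder, and need only hold with probability tending to one.

**Assumption 4.1 (Latent law).** The vector $f$ takes values in $[0,1]^d$ and has a density between $1/C_0$ and $C_0$ there. Moreover, $1/C_0\le\rho\le1-1/C_0$ and $E(e^{|Y|/C_0}\mid A,f)\le2$.

**Assumption 4.2 (Representation).** We have $Z=\nu(f)+\xi$, where:

(i) $\|\nu\|_{C^s}\le C_0$, and $|\nu(x)-\nu(x')|\ge|x-x'|/C_0$ on $[0,1]^d$;

(ii) $\xi$ is independent of $(f,A,Y)$, and $Ee^{v^\top\xi}\le\exp(C_0\delta_{n,f}^2|v|^2)$ for all $v$.

**Assumption 4.3 (Curvature).** The set of $v\in B(0,1)$ for which $v^\top\nu$ has a critical point in $[0,1]^d$ contains a ball of radius $1/C_0$.

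The latent density need not be continuous. The noise may be skewed, discrete or degenerate, and may be dependent within and between the two blocks. Assumption 4.3 says that the normal vectors of $\mathcal M$ fill an open set. Proposition 4.7 derives the last two assumptions from model (2.1).

Call a smooth function *regular* on a set if it satisfies $|g|\le C$ and $|\partial^\alpha g|\le C_\alpha b^{1-|\alpha|}$ there for every $\alpha\ne0$, with constants free of $n$. Any bounded Lipschitz function becomes regular after smoothing at scale $b$. Like BMG's theorem, our main result does not depend on how the nuisance functions are fitted.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold with $\delta_{n,f}\le n^{-\tau}$, and let $r,\iota$ satisfy (3.1). In line 4 of Algorithm 1, use any estimators computed from the training half. Suppose that, with probability tending to one, they are regular within distance $b$ of $\mathcal M$, and $\hat\pi_1,\hat\rho$ are bounded away from $0$ and $1$ there. Suppose that their $L_2(P)$ errors, evaluated at $S$, are $O_p(\delta_{n,j})$. If (2.2) holds with $e_n=\epsilon=n^{-r}$, then*
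$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\psi_{0,i}+o_p(n^{-1/2}), \tag{4.1}$$
*and $\hat\sigma^2-\sigma^2_{\rm eff}=o_p(1)$. For a fixed latent law, $\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\sigma_{\rm eff}^2)$.*

By (3.1), $\epsilon$ can be taken within an arbitrarily small power of $n$ of $\max\{n^{-\beta\tau},\,n^{-s/(2s+d)}\}$.

The gain would be lost if the nuisance errors still contained $\delta_{n,f}$, as they do in BMG's Theorem 4.7. The next result removes that term. A *hierarchical composition class* consists of compositions, of fixed depth, of $t$-variate functions from fixed balls of $C^{\beta'}$, where $(\beta',t)$ ranges over a finite set. Its dimension-adjusted smoothness is $\min\beta'/t$.

**Assumption 4.5 (Nuisance functions).** For each $j\in\{\pi_1,\rho,\mu_1,\mu_{10}\}$, the nuisance function equals $\eta_j(S)$ or $\eta_j(S_X)$, as appropriate, with $\eta_j$ in a known class $\mathcal C_j$ of one of two kinds:

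- a hierarchical composition class with all $\beta'\ge\beta$, in which case $\gamma_j$ is its dimension-adjusted smoothness;
- a ball of $C^\beta$, in which case $\gamma_j=\beta/d$.

**Theorem 4.6.** *Let Assumptions 4.1–4.3 and 4.5 hold with $\delta_{n,f}\le n^{-\tau}$, and put $u_j=(\log n/n)^{\gamma_j/(2\gamma_j+1)}$. The estimators defined by (3.5) meet the regularity and boundedness requirements of Theorem 4.4, with*
$$\delta_{n,j}=u_j+\epsilon\quad(j=\pi_1,\rho,\mu_1),\qquad \delta_{n,\mu_{10}}=u_{\mu_{10}}+u_{\mu_1}+\epsilon .$$
*In particular, suppose that $s>d/2$, that every $\gamma_j>1/2$, and that*
$$\tau>\frac1{4\beta}.$$
*Then (3.1) admits $r>1/4$, and (4.1) holds for that choice.*

The requirement $\gamma_j>1/2$ is the same as BMG's. With $\beta=4$, for example, the admissible factor error grows from $o(n^{-1/4})$ to almost $n^{-1/16}$.

We next construct an encoder. For a continuously differentiable function on the unit cube, write $\|g\|_{1,\infty}=\sup|g|+\sup|\nabla g|$.

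**Proposition 4.7.** *Let Assumption 4.1 hold, and let $(u_X,u_M)$ be independent of $(f,A,Y)$. Put $\bar\phi=\phi_X/\sqrt p$. Suppose that the following conditions, and their counterparts for $M$, hold.*

*(a) $\|v^\top\bar\phi\|_{C^s}\le C_1$ for every unit vector $v$, and $|\bar\phi(x)-\bar\phi(x')|\ge|x-x'|/C_1$.*

*(b) For some unit vector $v_0$, every $g$ with $\|g-v_0^\top\bar\phi\|_{1,\infty}\le1/C_1$ has a critical point in the cube.*

*(c) $Ee^{v^\top u_X}\le e^{\sigma^2|v|^2/2}$ for all $v$, and $E|u_X|^4\le C_1p^2$.*

*Let $Z_X=\hat V^\top X/\sqrt p$, where $\hat V$ holds the $\tilde p$ leading eigenvectors of the training second-moment matrix. Define $Z_M$ likewise. There is a constant $D_0$ such that, for fixed $\tilde p\ge\min(D_0,p)$ and $\tilde q\ge\min(D_0,q)$, Assumptions 4.2 and 4.3 hold with probability tending to one, with*
$$\delta_{n,f}=\sigma/\sqrt{\min(p,q)}$$
*and a possibly larger $C_0$. If the nuisance functions have bounded $C^\beta$ norms as functions of $f$, then Assumption 4.5 also holds, with $\gamma_j=\beta/d$.*

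Condition (b) holds if one linear index $v_0^\top\bar\phi$ has an interior value that exceeds all its boundary values by more than $2/C_1$. For a scalar factor, such an index exists, for some $C_1$, whenever the curve $\bar\phi$ is not a line segment: take $v_0$ perpendicular to the chord joining its endpoints. For a scalar factor, then, the condition excludes only reparametrized linear models.

**Corollary 4.8.** *In the setting of Proposition 4.7, let $\sigma=O(1)$, and let the loadings and nuisance functions be $s$-smooth with $s>d/2$. If $\min(p,q)\ge n^c$ for some $c>1/(2s)$, then Algorithm 1, with $\beta=s$ and $r>1/4$, satisfies (4.1).*

This is Theorem 4.6 with $\tau=c/2$. With the same factor error, BMG's condition requires $\min(p,q)\gg\sqrt n$.

All our bounds depend only on the constants in the assumptions, so (4.1) holds along every sequence of laws that satisfies them. The final result shows that this cannot be pushed further.

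**Theorem 4.9.** *Let $\tilde p>\bar p$ and $\tilde q>\bar q$, and let $C_0$ be large. Consider estimators based on $(Z_i,A_i,Y_i)_{i\le n}$, and all laws satisfying Assumptions 4.1–4.3 with $\|\eta_j\|_{C^\beta}\le C_0$.*

*(a) If $\delta_{n,f}=n^{-\tau}$ with $0<\tau<1/(4\beta)$, no estimator has error $O_p(n^{-1/2})$ along every sequence of such laws.*

*(b) If Assumption 4.3 is dropped, no estimator satisfies (4.1) along every sequence unless $\delta_{n,f}=o(n^{-1/4})$. This holds for all $s$ and $\beta$.*

*(c) The conclusion of (b) also holds if Assumption 4.3 is kept but Assumption 4.2(ii) is replaced by $|Z-\nu(f)|\le C_0\delta_{n,f}$ and $Z\perp(A,Y)\mid f$.*

The nuisance functions in the proof are univariate, so compositional structure does not avoid these bounds. Parts (a) and (b) carry over to model (2.1): embed $\sqrt pZ_X$ and $\sqrt qZ_M$ isometrically in $\mathbb R^p$ and $\mathbb R^q$. Part (c) shows that a bound on the size of the factor error, which is all BMG's theorem assumes about it, cannot by itself support a slower rate.

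## 5 Conclusion

With arbitrarily dependent proxy noise, the geometry of the loadings determines how accurately the factors must be recovered. The critical error is $n^{-1/4}$ when flat loadings are allowed and $n^{-1/(4\beta)}$ when the loadings are curved.

**Limitations and future work.** Beyond the hypotheses of BMG's main theorem, we use smoothness, curvature, a latent density bounded above and below, light tails, and noise independent of the factors. BMG impose versions of the last two in their Assumption 4.6. Our estimator also differs from theirs, since a nonlinear encoder would in general destroy that independence. The results are asymptotic, the tuning uses the smoothness indices, and the nuisance learner is an exhaustive search. We do not settle the boundary case $\tau=1/(4\beta)$, or nonlinear loadings that violate Assumption 4.3.

## Appendix A. Related Work

**Causal inference with latent factors.** BMG and Yadav et al. (2026) are the closest results on mediation. For treatment effects in nonlinear factor models, Feng (2026) splits the proxies into approximately independent groups and applies local principal components. Deaner et al. (2026) smooth over a distance computed from long histories. Both use doubly robust scores that need fast first-stage rates. Gu (2026) and Chernozhukov and Shi (2026) weaken nuisance rate conditions when the covariates are observed. Proposition 4.7 is a nonlinear counterpart of the projection argument of Fan and Liao (2022).

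**Measurement error.** Small-noise expansions go back to Chesher (1991). Evdokimov and Zeleneev (2023) use derivative corrections of the form $T_t$ in moment models and estimate their coefficients jointly with the parameter. The idea that nonlinearity can identify noise is also known. Schennach and Hu (2013) prove it for a scalar regression with mutually independent errors, and Kukush et al. (2004) use corrected least squares for a quadric with Gaussian noise. Gassiat et al. (2022) identify an unknown noise law with independent blocks. Linear models can fail to be identified (Reiersøl, 1950). What we add is the system (3.4) for an unknown manifold with dependent noise, rates for its solution that suffice for efficient inference, and matching thresholds.

**Manifold estimation.** Fitting local polynomials over estimated tangent spaces is standard; see Aamari and Levrard (2019). Step A applies the noise correction to such a fit.

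## Appendix B. Learning the Manifold and the Noise

Throughout the proofs, $n$ is large and $c,C$ are positive constants free of $n$. "Whp" means with probability tending to one. Each step is analysed conditionally on the subsamples used before it. There is a fixed number of steps, and each uses at least $cn$ observations.

**Reduction to bounded noise.** By (3.1), $\delta/\delta_{n,f}\ge n^c$. Hence $\xi'=\xi\mathbf 1\{|\xi|\le\delta/2\}$ equals $\xi$ for all units whp, and $|E\xi'|\le n^{-2}$. Replace $(\nu,\xi)$ by $(\nu+E\xi',\,\xi'-E\xi')$. The shift is negligible because all fitted functions and all $\eta_j$ are Lipschitz near $\mathcal M$. We may thus assume that $E\xi=0$ and $|\xi|\le\delta$.

**Lemma B.1.** *There is $t^*\in\mathcal B$ with the following property. If $|\partial^\alpha F|\le Lb^{-R}$ on $B(x,\delta)$ for all $|\alpha|=R$, then*
$$E\,T_tF(x+\xi)=F(x)+\sum_{\alpha\in\mathcal A}(t_\alpha-t^*_\alpha)\,E\,\partial^\alpha F(x+\xi)+O(L/n).$$

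*Proof.* Consider the formal series $m(v)=\sum_\alpha v^\alpha E\xi^\alpha/\alpha!$, and let $t^*_\alpha$ be the coefficients of $1/m$. The constant coefficient is one and the linear coefficients vanish. With $y=\delta\sum_iv_i$, the series $m-1$ is dominated coefficientwise by $y/(1-y)$. So $1/m$ is dominated by $(1-y)/(1-2y)$, which gives $t^*\in\mathcal B$.

For a polynomial $F$ we have $EF(x+\xi)=m(\partial)F(x)$. Hence $E\,T_{t^*}F(x+\xi)=F(x)$ if $F$ has degree less than $R$. For general $F$, apply this to its Taylor polynomial at $x$. The Taylor remainder contributes at most $CL(\delta/b)^R\le CL/n$. ∎

We measure the error in $t$ by
$$\mathcal E(t)=\max_{\alpha\in\mathcal A}b^{2-|\alpha|}|t_\alpha-t_\alpha^*|.$$
On $\mathcal B$ we have $\mathcal E\le C\delta^2$. Let $N_x$ be the orthogonal projection onto the normal space of $\mathcal M$ at $\nu(x)$. The next lemma is the only place where curvature enters.

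**Lemma B.2.** *For each $j$ and every symmetric tensor $Q$ of order $j$, we have $E|N_f^{\otimes j}Q|^2\ge c_j|Q|^2$, with $c_j>0$ depending only on $j$ and the constants in the assumptions.*

*Proof.* Suppose not. Then there are admissible maps $\nu_m$ and unit tensors $Q_m$ with $\int|N_{m,x}^{\otimes j}Q_m|^2dx\to0$. Since $s>1$, the Arzelà–Ascoli theorem gives a subsequence along which $\nu_m$ and its Jacobian converge uniformly. We may also assume that $Q_m\to Q$ and that the centres of the balls in Assumption 4.3 converge.

The Jacobians have singular values at least $1/C_0$, so the normal projections converge uniformly. The limit $\nu$ therefore satisfies $N_x^{\otimes j}Q=0$ for all $x$.

Let $v$ lie in the interior of the limiting ball. For large $m$, it is normal to $\nu_m$ at some point. By compactness it is normal to $\nu$ at some $x$, and so
$$\langle Q,v^{\otimes j}\rangle=\langle Q,(N_xv)^{\otimes j}\rangle=\langle N_x^{\otimes j}Q,v^{\otimes j}\rangle=0.$$
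A polynomial that vanishes on an open set is zero. Thus $Q=0$, a contradiction. ∎

Put $B_k=B(z_k,(\sqrt D+9)h)$ and $\vartheta=\lambda+h^{\min(s,2)-1}$. Note that $\vartheta=O(n^{-c})$.

**Lemma B.3.** *Whp over the pilot sample, at most $Ch^{-d}$ indices are active, and $\sum_k\chi_k=1$ within distance $2h$ of $\mathcal M$. For every active $k$, the matrix $U_k$ has $d$ columns and the following hold.*

*(a) There is a $C$-Lipschitz map $\kappa_k:B_k\to\mathbb R^d$ with $\kappa_k(\nu(x))=x$ whenever $x\in[0,1]^d$ and $\nu(x)\in B_k$.*

*(b) There is a polynomial map $\Pi_k^\circ=\Theta_k^{\circ\top}\varphi_k$ with $|\Pi_k^\circ-\nu\circ\kappa_k|\le C\epsilon$ on $B_k$. Its derivatives of positive order are bounded there. Its Jacobian is $I-N_x+O(\vartheta)$ for every $x$ as in (a).*

*(c) $P(S\in B_k)\le Ch^d$ and $E[(w_k\varphi_k\varphi_k^\top)(S)]\succeq ch^dI$.*

Here $\nu$ has been extended to $\mathbb R^d$ with bounded $C^s$ norm.

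*Proof.* Since $nh^d\ge n^{2r}$, whp every point of $\mathcal M$ is within $h$ of a pilot point. So $k$ is active whenever the support of $\chi_k$ comes within $2h$ of $\mathcal M$.

Conversely, an active $z_k$ lies within $(\sqrt D+4)h$ of $\mathcal M$. At most $Ch^{-d}$ grid points have this property. For each of them, fix a nearest point $\nu(x_k)$ of $\mathcal M$. By Assumption 4.2(i), $S\in B_k$ implies $|f-x_k|\le Ch$, while $|f-x_k|\le ch$ implies $w_k(S)=w_k(Z)=1$.

Bernstein's inequality and a union bound now show that, whp, each weighted empirical covariance $\Sigma_k$ of $(f-x_k)/h$ has eigenvalues in $[c,C]$. Let $J_k$ be the Jacobian of $\nu$ at $x_k$. When $w_k(Z)>0$,
$$\{Z-\nu(x_k)\}/h=J_k(f-x_k)/h+O(\vartheta).$$
The weighted covariance of $Z/h$ is thus $J_k\Sigma_kJ_k^\top+O(\vartheta)$. By the Weyl and Davis–Kahan inequalities, exactly $d$ of its eigenvalues exceed $1/\log n$, and $U_kU_k^\top=I-N_{x_k}+O(\vartheta)$.

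It follows that $U_k^\top J_k$ has a bounded inverse. By the inverse function theorem, $x\mapsto U_k^\top\{\nu(x)-z_k\}$ is invertible on a neighbourhood of $x_k$ of fixed size, and its inverse $\Gamma_k$ has bounded $C^s$ norm. Taking $\kappa_k(z)=\Gamma_k(U_k^\top(z-z_k))$ proves (a).

For (b), expand $\nu\circ\Gamma_k$ at zero to degree $\lceil s\rceil-1$. The remainder is $O(h^s)=O(\epsilon)$, and its derivative is $O(h^{s-1})$. The Jacobian of $\nu\circ\kappa_k$ is $J(U_k^\top J)^{-1}U_k^\top$ with $J=J_k+O(\vartheta)$. This equals $U_kU_k^\top+O(\vartheta)$. Finally, $N_x=N_{x_k}+O(\vartheta)$.

For (c), the probability bound is immediate. The set $[0,1]^d\cap B(x_k,ch)$ contains a ball of radius $c'h$. Its image under $x\mapsto U_k^\top\{\nu(x)-z_k\}/h$ contains a ball of fixed radius inside a bounded set. The Gram matrix of monomials on such a ball is bounded below, and a change of variables finishes the proof. ∎

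**Lemma B.4 (Step A).** *Let $t\in\mathcal B$ and $e=\epsilon+\mathcal E(t)/b$, so that $e\le C\delta$. Whp, $\max_k|\hat\Theta_k-\Theta_k^\circ|\le Ce$.*

*Proof.* Let $I_k=\mathbf 1\{S\in B_k\}$ and $F=w_k\varphi_k(z-\Pi_k^\circ)^\top$. Equation (3.3) reads
$$\mathbb P_nT_t[w_k\varphi_k\varphi_k^\top](Z)\,(\hat\Theta_k-\Theta_k^\circ)=\mathbb P_nT_tF(Z).$$
Derivatives of $w_k\varphi_k\varphi_k^\top$ of order $j$ are $O(h^{-j})$, and $\delta/h\le\lambda$. Hence
$$T_t[w_k\varphi_k\varphi_k^\top](Z)=(w_k\varphi_k\varphi_k^\top)(S)+O(\lambda)I_k.$$
By Lemma B.3(c) and Bernstein's inequality, whp the matrix on the left of the equation is at least $ch^dI$ for all $k$.

By Lemma B.3, $|F(S)|\le C\epsilon I_k$. On $B(S,\delta)$ we have $|F|\le C\delta I_k$ and $|\partial^\alpha F|\le Cb^{1-|\alpha|}I_k$ for $\alpha\neq0$. Lemma B.1 therefore gives $|E\,T_tF(Z)|\le Ch^de$.

Also $|T_tF(Z)|\le C\delta I_k$. By Bernstein's inequality and (3.2), whp the sampling error is at most $C\delta\sqrt{h^d\log n/n}\le Ch^d\epsilon$ for all $k$. ∎

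Write $H_k(z)=z-\hat\Pi_k(z)$ for the residual. Lemmas B.3 and B.4 show that, for $S,z\in B_k$ and $\alpha\ne0$,
$$|H_k(S)|\le Ce,\qquad \nabla H_k(z)=N_f+O(\vartheta),\qquad |\partial^\alpha H_k(z)|\le Cb^{1-|\alpha|}. \tag{B.1}$$
The key point is that Step B squares the error $e$.

**Lemma B.5 (Step B).** *Suppose that (B.1) holds with $\epsilon\le e\le C\delta$. Whp, the output $t'$ of Step B satisfies $\mathcal E(t')\le C(e^2+\delta^2\sqrt{\log n/n})$.*

*Proof.* Put $x_\alpha=b^{2-|\alpha|}(t_\alpha-t^*_\alpha)$. System (3.4) becomes $Lx=-y$, where
$$L_{\alpha\alpha'}=b^{|\alpha'|-|\alpha|}\,\mathbb P_n\partial^{\alpha'}F_\alpha(Z),\qquad y_\alpha=b^{2-|\alpha|}\,\mathbb P_nT_{t^*}F_\alpha(Z).$$

By Leibniz's rule, $\partial^{\alpha'}F_\alpha$ is, at each point, a sum of boundedly many terms. Each is a derivative of some $\chi_k$ multiplied by $|\alpha|$ coordinates of $H_k$, possibly differentiated. On $B(S,\delta)$ the factors have the following sizes:

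- an undifferentiated coordinate of $H_k$ is $O(\lambda b)$;
- a coordinate differentiated $i\ge1$ times is $O(b^{1-i})$;
- an $i$-th derivative of $\chi_k$ is $O(b^{-i})$.

A term with $m$ undifferentiated coordinates is therefore
$$O\big(\lambda^m\,b^{|\alpha|-|\alpha'|}\big),\qquad\text{where } m\ge\max(0,|\alpha|-|\alpha'|). \tag{B.2}$$

*The matrix.* By (B.2), $L$ is bounded, and $L_{\alpha\alpha'}=O(\lambda)$ when $|\alpha'|<|\alpha|$.

Suppose that $|\alpha'|=|\alpha|=j$. In a term with $m=0$, each coordinate is differentiated exactly once and $\chi_k$ is not differentiated. By (B.1) and $\sum_k\chi_k(Z)=1$, these terms add up to $\partial_v^{\alpha'}(N_fv)^\alpha+O(\vartheta)$.

So the $j$-th diagonal block of $L$ is within $o_p(1)$ of the matrix with entries $E\,\partial_v^{\alpha'}(N_fv)^\alpha$. Up to transposition and factors $\alpha'!$, this matrix represents the map $P\mapsto E\,P(N_f\,\cdot)$ on homogeneous polynomials of degree $j$. Identify $P(v)$ with $\langle Q,v^{\otimes j}\rangle$ for a symmetric tensor $Q$. The map is then $Q\mapsto E\,N_f^{\otimes j}Q$. Since $N_f^{\otimes j}$ is an orthogonal projection, Lemma B.2 gives
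$$\langle Q,E\,N_f^{\otimes j}Q\rangle=E|N_f^{\otimes j}Q|^2\ge c|Q|^2.$$
Thus $L$ is within $o_p(1)$ of a bounded block-triangular matrix whose diagonal blocks have bounded inverses. Whp, $L^{-1}$ exists and is bounded.

*The right side.* By (B.1), $|F_\alpha(S)|\le Ce^{|\alpha|}$. Lemma B.1 and (B.2) give $|Ey_\alpha|\le C(e^2+b^2/n)\le Ce^2$.

Bound (B.2) also gives $|T_{t^*}F_\alpha(Z)|\le C\delta^{|\alpha|}$, so the summands of $y_\alpha$ are bounded by $C\delta^2$. By Hoeffding's inequality, whp $|y_\alpha-Ey_\alpha|\le C\delta^2\sqrt{\log n/n}$.

This bounds $x$. Truncation to $\mathcal B$ cannot increase $\mathcal E$, because $t^*\in\mathcal B$. ∎

**Lemma B.6.** *Whp, the outputs of line 3 of Algorithm 1 satisfy (B.1) with $e=\epsilon$, and $|\hat\Pi_k-\nu\circ\kappa_k|\le C\epsilon$ on $B_k$. The same holds for the reconstructions of $Z_X$. Moreover,*
$$\mathcal E(\hat t)\le C\big(\epsilon^2+\delta^2\sqrt{\log n/n}\big),\qquad \mathcal E(\hat t)/b\le C\lambda\epsilon,\qquad \mathcal E(\hat t)/b^2\le C\lambda^2. \tag{B.3}$$

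*Proof.* Let $e_j$ be the value of $e$ in round $j$, so that $e_j\le C\delta=C\lambda b$. By Lemma B.5 and (3.2),
$$e_{j+1}\le\epsilon+C\big(e_j^2+\delta^2\sqrt{\log n/n}\big)/b\le C(\epsilon+\lambda e_j).$$
Hence $e_R\le C(\epsilon+\lambda^{R-1})\le C\epsilon$. The last application of Step B gives the first bound in (B.3). The other two follow from $n^{-1/2}\le\epsilon\le\lambda b$.

Lemmas B.3 and B.4 apply to $Z_X$ with $\bar p$ in place of $d$, and there $e=\epsilon+\mathcal E(\hat t)/b\le C\epsilon$. ∎

## Appendix C. Proof of Theorem 4.4

We treat one evaluation half and condition on the training half. Let $\Delta_j$ be the fitted function $j$, evaluated at $S$, minus its true value. Let $\bar\Delta$ be the sum of the four nuisance errors in $L_2(P)$. Overlap gives
$$|\Delta_{\omega_0}|\le C|\Delta_{\pi_1}|,\qquad |\Delta_{\omega_1}|\le C(|\Delta_{\pi_1}|+|\Delta_\rho|).$$
Products and smooth transformations of regular functions are regular, so $\hat\omega_0$ and $\hat\omega_1$ are regular. Condition (2.2) implies
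$$\epsilon^2=o(n^{-1/2}),\qquad \epsilon\bar\Delta=o_p(n^{-1/2}),\qquad \bar\Delta=o_p(1). \tag{C.1}$$

**Bias at the latent level.** Define
$$V_1=1-(1-A)\omega_0,\quad V_2=(1-A)\omega_0-A\omega_1,\quad V_3=(1-A)(\mu_1-\mu_{10}),\quad V_4=A(Y-\mu_1).$$
Since $\xi$ is independent of $(f,A,Y)$,
$$E(V_1\mid f_X,\xi)=E(V_3\mid f_X,\xi)=E(V_2\mid f,\xi)=E(V_4\mid f,\xi)=0. \tag{C.2}$$
Expanding the score gives
$$\begin{aligned}\Psi(S)-\theta_0-\psi_0={}&\Delta_{\mu_{10}}V_1+\Delta_{\mu_1}V_2+\Delta_{\omega_0}V_3+\Delta_{\omega_1}V_4\\&+(1-A)\Delta_{\omega_0}(\Delta_{\mu_1}-\Delta_{\mu_{10}})-A\Delta_{\omega_1}\Delta_{\mu_1}.\end{aligned}\tag{C.3}$$
The first four terms have mean zero. By the Cauchy–Schwarz inequality and (2.2), $E\Psi(S)-\theta_0=o_p(n^{-1/2})$.

**Bias of the correction.** For $\alpha\in\mathcal A$, Leibniz's rule and regularity give
$$\begin{aligned}\partial^\alpha\Psi={}&\partial^\alpha\hat\mu_{10}\,\{1-(1-A)\hat\omega_0\}+\partial^\alpha\hat\mu_1\,\{(1-A)\hat\omega_0-A\hat\omega_1\}\\&+\partial^\alpha\hat\omega_0\,\{(1-A)(\hat\mu_1-\hat\mu_{10})\}+\partial^\alpha\hat\omega_1\,\{A(Y-\hat\mu_1)\}+O(b^{2-|\alpha|}).\end{aligned}$$
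The last term collects the products in which both factors are differentiated.

Evaluated at $Z$, the four expressions in braces differ from $V_1,\dots,V_4$ by at most $C(\delta+\bar\Delta)$ in $L_2$. The derivatives multiplying them are $O(b^{1-|\alpha|})$. The first and third derivatives are functions of $(f_X,\xi)$, and the other two are functions of $(f,\xi)$. By (C.2),
$$|E\,\partial^\alpha\Psi(Z)|\le Cb^{2-|\alpha|}(1+\bar\Delta/b).$$
Apply Lemma B.1 conditionally on $(f,A,Y)$, and then use (B.3) and (C.1):
$$|E\,\hat T\Psi(Z)-E\Psi(S)|\le C\mathcal E(\hat t)(1+\bar\Delta/b)+C/n\le C\big(\epsilon^2+\delta^2\sqrt{\log n/n}+\epsilon\bar\Delta\big)=o_p(n^{-1/2}).$$

**Sampling error.** Regularity and $\hat t\in\mathcal B$ give $|\hat T\Psi(Z)-\Psi(S)|\le C\delta(1+|Y|)$. Combining this with (C.3),
$$\|\hat T\Psi(Z)-\theta_0-\psi_0\|\le C(\delta+\bar\Delta)=o_p(1).$$
So this difference has conditional mean $o_p(n^{-1/2})$ and conditional variance $o_p(1)$. By Chebyshev's inequality, its average over the evaluation half is $o_p(n^{-1/2})$. Combining the two halves proves (4.1).

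The last display, Markov's inequality and the law of large numbers give $\hat\sigma^2-\sigma_{\rm eff}^2=o_p(1)$. The central limit theorem gives the normal limit. ∎

## Appendix D. Proof of Theorem 4.6

We work on the event of Lemma B.6. We write the proof for functions of $z$. For $\pi_1$ and $\mu_{10}$, use $z_X$, $f_X$ and $\nu_X$ in the candidate functions and in the operator $\mathcal R$.

**The candidate class.** Let $\hat{\mathcal M}=\bigcup_k\hat\Pi_k(\operatorname{supp}\chi_k)$. Choose a minimal $u_j$-net of $\mathcal C_j$, made of its own elements, for the supremum norm on $\hat{\mathcal M}$. Convolve each element at scale $b$ with a fixed smooth, compactly supported kernel that integrates to one and has vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Call the resulting class $\mathcal G$.

Both kinds of $\mathcal C_j$ are bounded in $C^\beta$, because this space is closed under composition when $\beta>1$. So convolution changes each function by at most $Cb^\beta=C\epsilon$, and the members of $\mathcal G$ are regular on $\mathbb R^D$. When $\chi_k(S)>0$, the point $\hat\Pi_k(S)$ lies in $\hat{\mathcal M}$ and is within $C\epsilon$ of $S$. Hence some $g^*\in\mathcal G$ satisfies
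$$\|\mathcal Rg^*(S)-\eta_j(S)\|\le C(u_j+\epsilon). \tag{D.1}$$

We also have $\log|\mathcal G|\le Cu_j^{-1/\gamma_j}\log n$, for the following reasons.

- A ball of $C^{\beta'}$ on a bounded cube in $\mathbb R^t$ has uniform entropy $O(u^{-t/\beta'})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). All components of a composition are Lipschitz, so nets for the components give a net for the composition class.
- The set $\hat{\mathcal M}$ lies within $Ch$ of $\mathcal M$. It is contained in $O(h^{-d})$ Lipschitz images of $d$-dimensional balls of radius $Ch$. It is therefore covered by $O(u_j^{-d/\beta})$ balls of radius $u_j^{1/\beta}$. Discretizing a Taylor polynomial on each gives the bound for a ball of $C^\beta$.

Consequently,
$$\Lambda:=(\log|\mathcal G|+\log n)/n\le Cu_j^2. \tag{D.2}$$

**An inverse inequality.** The corrected loss involves values and derivatives of $\mathcal Rg$ away from $\mathcal M$. We must control these by values on $\mathcal M$. Let $\delta'=b\lambda^{1/R}\in[\delta,b]$, and define
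$$[G]=\max_{|\alpha|<R}\ \sup_{z\in B(S,\delta')}\delta'^{\,|\alpha|}|\partial^\alpha G(z)| .$$

**Lemma D.1.** *Let $g$ be regular on $\mathbb R^D$. Then $\mathcal Rg$ is regular within distance $2b$ of $\mathcal M$, and*
$$\big\|[\mathcal Rg]\big\|\le C\big(\|\mathcal Rg(S)\|+\epsilon\big).$$

*Proof.* On that neighbourhood, $\mathcal Rg=g+\sum_k\chi_k(g\circ\hat\Pi_k-g)$. By (B.1) and the chain rule, $g\circ\hat\Pi_k-g$ is $O(b)$ on the support of $\chi_k$, and its derivatives are $O(b^{1-|\alpha|})$. This proves regularity. It also follows from (B.1) that $|\mathcal Rg(S)-g(S)|\le C\epsilon$.

On a ball of radius $O(\delta')$, a regular function differs from its Taylor polynomial of degree $R^2-1$ by at most $C(\delta'/b)^{R^2}=C\lambda^R\le C\epsilon$. The same bound holds for the scaled derivatives in the definition of $[\,\cdot\,]$. All norms on polynomials of bounded degree are equivalent, so
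$$[\mathcal Rg]\le C\sup_{B(S,\delta')}|\mathcal Rg|+C\epsilon .$$

Let $z\in B(S,\delta')$ with $\chi_k(z)>0$. Then $\hat\Pi_k(z)=\nu(\kappa_k(z))+O(\epsilon)$ and $|\kappa_k(z)-f|\le C\delta'$. Hence
$$[\mathcal Rg]\le C\sup_{|x-f|\le C\delta'}|g(\nu(x))|+C\epsilon .$$

On this last ball, $\nu$ is within $C\delta'^{\,s}\le C\epsilon$ of a polynomial. So $g\circ\nu$ is within $C\epsilon$ of a polynomial of bounded degree. The set $[0,1]^d\cap B(f,\delta')$ contains a ball of radius $c\delta'$. A second use of norm equivalence gives
$$[\mathcal Rg]^2\le C\delta'^{\,-d}\int_{[0,1]^d\cap B(f,\delta')}g(\nu(x))^2\,dx+C\epsilon^2 .$$
Take expectations and use Fubini's theorem and the density bounds. The result is $E[\mathcal Rg]^2\le C\|g(S)\|^2+C\epsilon^2$, which proves the lemma. ∎

**Analysis of the corrected loss.** Write $\eta=\eta_j(S)$. For $\mu_{10}$, put $V_0=\mu_1$ and $v=\|\hat\mu_1(S)-\mu_1\|$. In the other three cases, put $V_0=V$ and $v=0$. In every case, conditionally on $\xi$ and the factors on which $\eta$ depends, $W(V_0-\eta)$ has mean zero and $W$ has mean at least $1/C_0$.

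For $g\in\mathcal G$, define
$$x_g=\|\mathcal Rg(S)-\eta\|,\qquad y_g=x_g+x_{g^*}+\epsilon,\qquad G=\mathcal R(g-g^*),\qquad G'=\mathcal Rg+\mathcal Rg^*-2V.$$
The difference between the losses of $g$ and $g^*$ is $WGG'$. Lemma D.1 gives $\|[G]\|\le Cy_g$. At the latent level,
$$E\,(WGG')(S)\ge x_g^2/C_0-x_{g^*}^2-2vy_g. \tag{D.3}$$

We next bound the bias of the correction. For $|\alpha|<R$, the definition of $\delta'$ gives $|\partial^\alpha G(Z)|\le\lambda^{-1}b^{-|\alpha|}[G]$. For $\alpha\ne0$ we have $|\partial^\alpha G'|\le Cb^{1-|\alpha|}$. Moreover, $G'(Z)$ differs from $2(\eta-V_0)$ by at most $C(\delta+y_g+v)$ in $L_2$, and $E\{W(\eta-V_0)\,\partial^\alpha G(Z)\}=0$. Leibniz's rule therefore yields
$$|E\,\partial^\alpha(WGG')(Z)|\le C\lambda^{-1}b^{-|\alpha|}\,y_g\,(b+y_g+v).$$
By Lemma B.1 and (B.3),
$$|E\,\hat T(WGG')(Z)-E\,(WGG')(S)|\le Cy_g\{\epsilon+\lambda(y_g+v)\}+C/n. \tag{D.4}$$

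For the sampling error, note that $|\hat T(WGG')(Z)|\le C[G](1+|Y|)$, where $[G]$ is a bounded function of $f$. By Assumption 4.1, the $m$-th absolute moment of this variable is at most $m!\,C^my_g^2$ for every $m\ge2$. Bernstein's inequality and a union bound show that whp, for all $g\in\mathcal G$,
$$|(\mathbb P_n-E)\,\hat T(WGG')(Z)|\le C\big(y_g\sqrt\Lambda+\Lambda\big). \tag{D.5}$$

The empirical loss difference is nonpositive at the minimizer $\hat g$. Combine (D.3)–(D.5) and use $\lambda\to0$ to obtain
$$x_{\hat g}\le C\big(x_{g^*}+\epsilon+v+\sqrt\Lambda\big).$$
By (D.1) and (D.2), this is at most $C(u_j+\epsilon+v)$, which gives the stated rates.

For the propensities, we compose the fit with a fixed smooth function that has bounded derivatives, takes values in $[1/(2C_0),1-1/(2C_0)]$, and is the identity on $[1/C_0,1-1/C_0]$. This preserves regularity and the rates.

Finally, suppose that $\tau>1/(4\beta)$ and $s>d/2$. Both upper limits on $r$ in (3.1) then exceed $1/4$. If $r>1/4$ and every $\gamma_j>1/2$, all terms in (2.2) are $o(n^{-1/4})$, and Theorem 4.4 applies. ∎

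## Appendix E. Proof of Proposition 4.7

Let $\Sigma$ and $\hat\Sigma$ be the population and training second-moment matrices of $X/\sqrt p$. Since $E|X/\sqrt p|^4\le C$, their Frobenius distance is $O_p(n^{-1/2})$, and $\operatorname{tr}\hat\Sigma\le C$ whp. Independence of $u_X$ and $f$ gives $\Sigma\succeq E\,\bar\phi\bar\phi^\top$. Uniformly over unit vectors $v$ orthogonal to the columns of $\hat V$, it follows that
$$E\{v^\top\bar\phi(f_X)\}^2\le v^\top\hat\Sigma v+o_p(1)\le C/\tilde p+o_p(1).$$

A ball of $C^s$ is compact in $\|\cdot\|_{1,\infty}$. So a member of the ball with small enough $L_2$ norm has $\|\cdot\|_{1,\infty}$ norm at most $1/(2C_1)$. Hence, for $D_0$ large, whp
$$\|v^\top\bar\phi\|_{1,\infty}\le\frac{|v|}{2C_1}\qquad\text{whenever }\hat V^\top v=0. \tag{E.1}$$
If $\tilde p=p$, this is trivial.

Put $\nu_X=\hat V^\top\bar\phi$. Its $C^s$ norm is bounded. By (E.1), the map $(I-\hat V\hat V^\top)\bar\phi$ is $1/(2C_1)$-Lipschitz. With condition (a), this gives $|\nu_X(x)-\nu_X(x')|\ge|x-x'|/(2C_1)$.

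The error is $\xi_X=\hat V^\top u_X/\sqrt p$. Condition (c), applied to both blocks and combined by the Cauchy–Schwarz inequality, gives Assumption 4.2(ii).

For curvature, take $v\in\mathbb R^{\tilde p}$ with $|v-\hat V^\top v_0|\le c$. Then
$$v^\top\nu_X-v_0^\top\bar\phi=(v-\hat V^\top v_0)^\top\nu_X-\{(I-\hat V\hat V^\top)v_0\}^\top\bar\phi .$$
For small $c$, (E.1) bounds the $\|\cdot\|_{1,\infty}$ norm of this function by $1/C_1$. By condition (b), $v^\top\nu_X$ has a critical point. The same holds for $\nu_M$, and a pair of critical points is a critical point of $v_X^\top\nu_X+v_M^\top\nu_M$. Rescaling the product of the two balls gives Assumption 4.3.

For the last claim, we construct a left inverse of $\nu$ with bounded $C^s(\mathbb R^D)$ norm. Near any point of $\mathcal M$, project onto the tangent space and apply the local inverse, as in Lemma B.3. By Assumption 4.2(i), this inverts $\nu$ on a neighbourhood of fixed size. A smooth partition of unity at that fixed scale combines these local maps into a global left inverse. The same construction applies to $\nu_X$. Composing with $C^\beta$ extensions of the nuisance functions gives functions $\eta_j$ of bounded $C^\beta$ norm. ∎

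## Appendix F. Proof of Theorem 4.9

In every construction, $Y$ is Bernoulli with mean $A\mu_1$. Both $\rho$ and $\mu_1$ depend only on the first coordinate $f_1$ of $f_X$. Thus $\pi_1=\rho$, $\mu_{10}=\mu_1$ and $\theta_0=E\mu_1$.

Fix a nonzero smooth function $\chi_0:\mathbb R\to[0,1/4]$ supported in $[1/4,3/4]$. Let $\nu^\circ$ apply the map $x\mapsto(x,|x|^2)$ to each block, padded with zeros if necessary. The function $v_1^\top x+v_2|x|^2$ is critical at $x=-v_1/(2v_2)$, which lies in the cube for an open set of $(v_1,v_2)$. So $\nu^\circ$ satisfies Assumptions 4.2(i) and 4.3.

**Part (a).** We use an oscillating perturbation, as is customary in deconvolution (Fan, 1991). Let $f$ be uniform, $\nu=\nu^\circ$ and $\xi\sim N(0,\delta_{n,f}^2I)$. Choose $\tau'$ with $\tau<\tau'<1/(4\beta)$, and put
$$\Omega=n^{\tau'},\qquad \zeta(x)=\Omega^{-\beta}\chi_0(x)\cos(\Omega x).$$
The first law has $\rho=\mu_1=1/2$. The second has $\rho=1/2+\zeta(f_1)$ and $\mu_1=1/(4\rho)$. Both have bounded $C^\beta$ norms.

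Given $f$, the probabilities of $(A,Y)=(1,1)$, $(1,0)$ and $(0,0)$ differ between the laws by $0$, $\zeta$ and $-\zeta$. Let $g_n$ be the density of $\xi$. The total variation distance between the observed laws is
$$\int\Big|\int_{[0,1]^d}\zeta(x_1)\,g_n(z-\nu^\circ(x))\,dx\Big|\,dz .$$
Integrate by parts $m$ times in $x_1$. There are no boundary terms, and the $j$-th derivatives of $g_n$ have $L_1$ norm $O(\delta_{n,f}^{-j})$. So the distance is at most $C_m(\Omega\delta_{n,f})^{-m}$, which is $o(1/n)$ for large $m$. The total variation distance between the two $n$-sample laws therefore tends to zero.

The targets differ by
$$\int_0^1\Big(\frac1{2+4\zeta}-\frac12\Big)=\int_0^1\{-\zeta+2\zeta^2+O(|\zeta|^3)\}\ge c\,\Omega^{-2\beta},$$
since $\int\zeta$ decays faster than any power of $\Omega$. As $\sqrt n\,\Omega^{-2\beta}\to\infty$, no estimator has error $O_p(n^{-1/2})$ under both sequences.

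**Part (b).** Let $a=\min(\delta_{n,f},1/16)$. In the first law, $f$ is uniform and $\nu$ is the identity on each block, padded with zeros. The noise adds $\pm a$, with equal probabilities, to the first coordinate. We take $\rho=\mu_1=m(f_1)$, where $m=1/2+\chi_0$.

Write $m_\pm=m(Z_1\pm a)$. Then
$$P(A=1\mid Z)=\frac{m_++m_-}2,\qquad E(Y\mid A=1,Z)=\frac{m_+^2+m_-^2}{m_++m_-}. \tag{F.1}$$
These formulas also hold near the ends of the support of $Z_1$, because $m_\pm=1/2$ there.

The second law has the same distribution of $(Z,A,Y)$ but no noise. Its first factor is $(Z_1+a)/(1+2a)$, and its other factors are unchanged. Its latent density lies in $[1/2,2]$, and its map $\nu$ is affine. Its nuisance functions are given by (F.1), and their derivatives of each order are bounded uniformly in $a$.

The first target equals $E(m_++m_-)/2$. The second therefore exceeds it by
$$E\,\frac{(m_+-m_-)^2}{2(m_++m_-)}\ge ca^2 .$$
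In both laws $\psi_0$ is bounded and $\sigma_{\rm eff}$ is bounded away from zero. If (4.1) held for both, one and the same statistic would be asymptotically normal, at scale $n^{-1/2}$, around each of the two targets. This forces $\sqrt n\,a^2\to0$, that is, $\delta_{n,f}=o(n^{-1/4})$.

**Part (c).** In both laws of part (b), drop the padding and apply $\nu^\circ$ to the representation. The observed laws remain identical and the targets are unchanged. Both latent maps now satisfy Assumptions 4.2(i) and 4.3. The representation error is at most $Ca$ in the first law and zero in the second, and $Z\perp(A,Y)\mid f$ in both. The argument of part (b) applies unchanged. ∎
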